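\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\AtC}{\texttt{AtC}}
\newcommand{\s}{\mathbf s}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\title{An Elementary Proof of the Optimality Guarantee\\ for Aggregate-then-Calibrate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aggregate-then-Calibrate (\AtC) fits a ranking to pairwise human judgments and projects a model's scores onto that ranking. Its main theorem, due to Xie, Li, Wang and Zhang, says that the projection is strictly closer to the truth than the model's scores, except on events whose probabilities vanish as comparisons accumulate and the consensus noise shrinks. The original argument passes through the Fisher information, asymptotic normality, and an assumption that the estimation error is exactly Gaussian. We prove the theorem from scratch in about a page, using (1) one test point for the projection, (2) the inequality $\log t\le t-1$ for the likelihood, and (3) Markov's inequality. The proof takes no derivative, uses no central limit theorem, and gives bounds valid at every sample size.
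\end{abstract}

\section{Introduction}

Many assessments draw on two imperfect sources. A teacher may have automatic grades for a set of essays, together with graders' opinions on which of two essays is better. The grades have a scale but may be biased, while the opinions give only an order. The \AtC\ procedure of Xie et al.~\cite{xie} turns the opinions into a ranking by maximum likelihood, and then moves the grades as little as possible to agree with it.

The theory in~\cite{xie} builds up to its \emph{Optimality Guarantee}, which has two clauses. The first says that calibration strictly reduces the error with probability at least $1-\delta_1-\delta_2$, where $\delta_1$ and $\delta_2$ are the probabilities of two kinds of ranking mistake. It follows quickly from the Pythagorean inequality for convex projections. The second says that $\delta_1,\delta_2\to0$, and most of the work lies there. The authors compute the Fisher information, eliminate the annotator parameters by a Schur complement, take a pseudoinverse, and invoke the asymptotic theory of White~\cite{white}. They then treat the error as exactly Gaussian and sum tail bounds. That step is only an approximation, since an estimator computed from finitely many binary answers takes finitely many values.

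Our starting \textbf{observation} is that the distribution of the fitted scores is never needed. The fitted parameter is at least as likely as the true one. This alone forces the fitted answer probabilities to be near the true ones, which a wrong ranking cannot achieve.

This paper contributes the following.
\begin{itemize}
\item \textbf{Conceptual:} Each stage solves an optimization problem, and we analyze it by comparing the optimizer with a single feasible point. The ingredients are classical. In particular, the likelihood comparison is a finite-alphabet form of van de Geer's basic inequality~\cite{geer}. Our contribution is to show that they suffice.
\item \textbf{Theoretical:} Theorem~\ref{thm:main} gives both clauses, without the differentiability, nonsingularity and Gaussian-error assumptions. For the first clause, whose proof was already short, the saving is small. For the second, one displayed inequality replaces the whole asymptotic analysis.
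\end{itemize}
The other two theorems of~\cite{xie}, on efficiency and robustness, are neither used nor reproved here. Appendix~\ref{app:other} shows that they do not hold as stated.

\section{Aggregate-then-Calibrate Framework}

\subsection{Overview}
We recall the model of~\cite{xie}. There are $n$ items with true scores $\s\in\R^n$. A predictive model reports $\s_p=\s+\boldsymbol\nu$, with an arbitrary bias $\boldsymbol\nu$. The $m$ annotators answer according to the consensus scores
\[
\tilde\s=\s+\tilde{\boldsymbol\epsilon},\qquad \tilde{\boldsymbol\epsilon}\sim\mathcal N(0,\tilde\sigma^2I_n),
\]
and Stage-1 returns an estimate $\s^*$ of $\tilde\s$. Let $\pi$, $\tilde\pi$ and $\hat\pi$ be the permutations that sort $\s$, $\tilde\s$ and $\s^*$ increasingly, with ties broken by index. The two error probabilities are
\[
\delta_1=P(\hat\pi\ne\tilde\pi),\qquad \delta_2=P(\tilde\pi\ne\pi).
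\]
We write $\Delta_{\min}=\min_{i\ne j}|s_i-s_j|$. All vector norms are Euclidean.

\subsection{Stage-1: Judgment Aggregation}
\paragraph{Preliminary: Heterogeneous Thurstone Model~\cite{jin}.}
A \emph{question} consists of an annotator and an unordered pair of items, so there are $d=m\binom n2$ questions. An \emph{answer} $z=(u,i,j)$ records that annotator $u$ prefers $i$ to $j$. Under a parameter $\theta=(\x,\mathbf g)$, with scores $\x\in\R^n$ and precisions $\mathbf g\in(0,\infty)^m$, this answer has probability
\[
p_z(\theta)=F\bigl(g_u(x_i-x_j)\bigr).
\]
Here $F$ is a continuous distribution function with $F(t)+F(-t)=1$.

Let $N_z$ be the number of times the question behind $z$ is asked, and $X_z$ the number of times the answer $z$ is given. Stage-1 returns the scores $\s^*$ of a maximizer $\theta^*$ of $\sum_zX_z\log p_z(\theta)$ over a parameter set $\Theta$. If $\Theta$ normalizes location or scale, we identify each parameter with its normalized version, which has the same probabilities and ranking.

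Fix a set $E$ of answers and measure the sample size by $k=\min_{z\in E}N_z$. Questions outside $E$ may be asked any number of times, including zero. Put
\[
h(\theta)=\Bigl(\sqrt{p_z(\theta)}\Bigr)_{z\in E}.
\]

\subsection{Stage-2: Assessment Calibration}
For a permutation $\omega$, let $\M_\omega=\{\y\in\R^n:y_{\omega(1)}\le\dots\le y_{\omega(n)}\}$, a closed convex set. The output of \AtC\ is
\[
\hat\s=\arg\min_{\y\in\M_{\hat\pi}}\|\s_p-\y\|^2 .
\]

\section{Main Theoretical Results}

We state one lemma for each stage and then the theorem. Complete proofs are in Appendix~\ref{app:proofs}.

\subsection{Aggregation Guarantee}

\begin{assumption}[Data]\label{ass:data}
Given $\tilde\s$, the answers are independent and have probabilities $p_z(\tilde\theta)$, where $\tilde\theta=(\tilde\s,\gamma)$ and $\gamma$ is the vector of true precisions.
\end{assumption}

\begin{assumption}[Compactness and Identifiability]\label{ass:id}
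The set $\Theta$ is compact. For every $\x$ in some neighborhood of $\s$, we have $(\x,\gamma)\in\Theta$, and any $\theta\in\Theta$ with $h(\theta)=h(\x,\gamma)$ has scores equal to $\x$ up to a shift and a positive factor.
\end{assumption}

These are among the conditions that~\cite{xie} imposes at the true Stage-1 parameter. Since that parameter is random, we specify that they are needed for its values near $(\s,\gamma)$.

\begin{lemma}[Fitted Probabilities]\label{lem:fit}
Under Assumption~\ref{ass:data}, whenever $\tilde\theta\in\Theta$,
\[
\E\bigl[\|h(\theta^*)-h(\tilde\theta)\|^2\bigm|\tilde\s\bigr]\le\frac{4d}{k}.
\]
\end{lemma}

\subsection{Calibration Guarantee}

\begin{lemma}[Strict Improvement]\label{lem:proj}
If $\s\in\M_{\hat\pi}$ and $\s_p\notin\M_{\hat\pi}$, then $\|\hat\s-\s\|^2<\|\s_p-\s\|^2$.
\end{lemma}

\subsection{Optimality Guarantee}

\begin{theorem}[Optimality Guarantee of Xie et al.]\label{thm:main}
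Suppose that $\s_p\notin\M_\pi$.
\begin{enumerate}
\item[(a)] With probability at least $1-\delta_1-\delta_2$,
\[
\|\hat\s-\s\|^2<\|\s_p-\s\|^2 .
\]
\item[(b)] Let $\Delta_{\min}>0$, and let Assumptions~\ref{ass:data} and~\ref{ass:id} hold. There are $\rho,\eta>0$, depending only on $\s,\gamma,F,E$ and $\Theta$, such that
\[
\delta_1\le\frac{n\tilde\sigma^2}{\rho^2}+\frac{4d}{k\eta^2},
\qquad
\delta_2\le\frac{n\tilde\sigma^2}{\rho^2}.
\]
So, with those five objects fixed, $\delta_1,\delta_2\to0$ as $k\to\infty$ and $\tilde\sigma/\Delta_{\min}\to0$ at any relative speed, and the probability of strict improvement tends to $1$.
\end{enumerate}
\end{theorem}

\paragraph{Proof Sketch.}
If neither ranking mistake occurs, then $\hat\pi=\pi$ and Lemma~\ref{lem:proj} applies. For (b), take a ball of radius $\rho$ around $\s$ on which the ranking is constant. When $\tilde\s$ is in this ball, compactness keeps $h(\theta)$ at distance at least $\eta$ from $h(\tilde\theta)$ for every wrongly ranked $\theta$. Markov's inequality, applied to Lemma~\ref{lem:fit} and to $\|\tilde{\boldsymbol\epsilon}\|^2$, gives the two terms. See Appendix~\ref{app:main}.

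\paragraph{Remark (hypotheses).}
The condition $\s_p\notin\M_\pi$ appears in the appendix version of the theorem in~\cite{xie}, though not in the main text. It is necessary: without it, a correct ranking gives $\hat\s=\s_p$. That version also assumes $\tilde\pi=\pi$, which we do not need. If questions are drawn i.i.d., let $E$ consist of the answers to questions of positive probability, and condition on the questions drawn. Then $k\to\infty$ almost surely, and the limit in (b) follows by bounded convergence.

\paragraph{Remark (explicit constants).}
Suppose that for every ordered pair $(i,j)$ some answer $(u,i,j)$ lies in $E$. Let $\tilde\Delta$ be the smallest gap of $\tilde\s$, and let $\kappa=F(\tilde\Delta\min_u\gamma_u)-\frac12$. If $\hat\pi\ne\tilde\pi$ and $\kappa>0$, some answer in $E$ has true probability at least $\frac12+\kappa$ and fitted probability at most $\frac12$. The square roots then differ by at least $\kappa/2$. So whenever $\tilde\theta\in\Theta$, Lemma~\ref{lem:fit} and Markov's inequality give
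\begin{equation}\label{eq:explicit}
P(\hat\pi\ne\tilde\pi\mid\tilde\s)\le\frac{16d}{k\kappa^2},
\end{equation}
with no use of Assumption~\ref{ass:id}. For the logistic and normal links and fixed $n,m,\gamma$, this tends to $0$ once $k\min(1,\tilde\Delta^2)\to\infty$. This is the inverse-square dependence on small gaps stated in~\cite{xie}.

\medskip
Xie et al.\ also attach Gaussian tail sums to $\delta_1$ and $\delta_2$. Our proof does not use them. For completeness, Appendix~\ref{app:gauss} recovers both under the hypotheses of~\cite{xie}, so (a) also holds with these sums in place of $\delta_1$ and $\delta_2$. Table~\ref{tab:compare} compares the two proofs.

\begin{table}[h]
\centering\small
\caption{What each proof of the Optimality Guarantee uses.}\label{tab:compare}
\begin{tabular}{p{2.5cm}p{5.9cm}p{5.3cm}}
\toprule
\textbf{Step} & \textbf{Xie et al.~\cite{xie}} & \textbf{This paper}\\
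\midrule
Calibration & Pythagorean inequality, quoted & One test point\\
Stage-1 error & Hessian, Fisher information, Schur complement, pseudoinverse; asymptotic normality, quoted & $\log t\le t-1$, Cauchy--Schwarz, binomial variance\\
$\delta_1,\delta_2\to0$ & Exactly Gaussian error, assumed; tail sums over pairs & Compactness and Markov's inequality\\
\bottomrule
\end{tabular}
\end{table}

\section{Additional Related Work}

\textbf{Projection and Isotonic Regression.}
Lemma~\ref{lem:proj} is classical. That a point outside a closed convex set can be moved strictly closer to every point of the set goes back to Fej\'er; see Phelps~\cite{phelps}. Error reduction by isotonic regression is treated in~\cite{barlow,cfg}, and Su~\cite{su} applies it to review scores constrained by a reported ranking. Wang et al.~\cite[Theorem~1]{wang} recently proved the strict form from the variational characterization of projections. Our proof is the usual perturbation argument behind that characterization, stopped at one fixed step size so that no limit is needed.

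\medskip\noindent
\textbf{Consistency of Maximum Likelihood.}
The plan of first controlling fitted probabilities and then using identifiability is that of Rao~\cite{rao} for multinomial models; see also Birch~\cite{birch}. Applying $\log t\le t-1$ to the square root of a likelihood ratio is the standard route to Hellinger consistency~\cite{geer}. Lemma~\ref{lem:fit} specializes it to finitely many answers, where Cauchy--Schwarz takes the place of empirical process theory.

\medskip\noindent
\textbf{Heterogeneous Rank Aggregation.}
Jin et al.~\cite{jin} introduced the Stage-1 model and analyzed alternating gradient descent from a good starting point, under convexity and smoothness conditions. Asymptotic inference for related judge-aware models is developed in~\cite{xu,yu}. These works address computation and confidence intervals, which we do not. Our results, like the theorems of~\cite{xie}, concern the exact maximizer. We know of no proof of the full Optimality Guarantee other than the argument in~\cite{xie}.

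\section{Conclusion}

The Optimality Guarantee rests on two comparisons. The fitted parameter is at least as likely as the true one, and the calibrated vector is at least as close to the model's scores as one point on the segment toward the truth. Lemma~\ref{lem:fit} never uses the Thurstone form of the probabilities, so the same proof applies to other continuous, identifiable comparison models with compact parameter sets. We have not tried to optimize the dependence on $k$, $n$ or $m$.

\appendix

\section{Proof of the Optimality Guarantee}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:fit}}
Condition on $\tilde\s$. For every answer $z$, put
\[
a_z=\sqrt{N_z\,p_z(\tilde\theta)},\qquad
b_z=\sqrt{N_z\,p_z(\theta^*)},\qquad
Z_z=\frac{X_z-a_z^2}{a_z}.
\]
If $a_z=0$, then $X_z=0$ almost surely, and we read $Z_z$ and the corresponding summands below as $0$. Both $\|a\|^2$ and $\|b\|^2$ equal the total number of comparisons, so $\langle a,b-a\rangle=-\frac12\|b-a\|^2$. Since $\theta^*$ is at least as likely as $\tilde\theta$, and $\log t\le t-1$,
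\[
0\le\sum_zX_z\log\frac{b_z}{a_z}
\le\sum_z\frac{X_z}{a_z}(b_z-a_z)
=\langle Z,b-a\rangle-\tfrac12\|b-a\|^2 .
\]
By Cauchy--Schwarz, $\|b-a\|\le2\|Z\|$. Hence $k\|h(\theta^*)-h(\tilde\theta)\|^2\le\|b-a\|^2\le4\|Z\|^2$. Finally, $X_z$ is binomial with mean $a_z^2$, so $\E Z_z^2\le1-p_z(\tilde\theta)$. The two answers to a question therefore contribute at most $1$ together, and $\E\|Z\|^2\le d$. \qed

\subsection{Proof of Lemma~\ref{lem:proj}}
Put $r=\|\s_p-\hat\s\|^2>0$, $e=\|\s-\hat\s\|^2$ and $c=\langle\s_p-\hat\s,\s-\hat\s\rangle$, and let $t=r/(r+e)\in(0,1]$. The point $\hat\s+t(\s-\hat\s)$ lies in $\M_{\hat\pi}$, so its squared distance $r-2tc+t^2e$ from $\s_p$ is at least $r$. Thus $2c\le te<r$, and
\[
\|\s_p-\s\|^2=r-2c+e>e=\|\hat\s-\s\|^2 .
\]
This proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
(a) With probability at least $1-\delta_1-\delta_2$ we have $\hat\pi=\tilde\pi=\pi$. Then $\s\in\M_{\hat\pi}$ and $\s_p\notin\M_{\hat\pi}$, so Lemma~\ref{lem:proj} applies.

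(b) Since $\Delta_{\min}>0$, there is a closed ball $U$ of radius $\rho>0$ around $\s$, inside the neighborhood of Assumption~\ref{ass:id}, all of whose points increase strictly along $\pi$. Let $K$ be the set of $\theta\in\Theta$ whose scores do not increase strictly along $\pi$. It is closed in $\Theta$, hence compact. By Assumption~\ref{ass:id}, the continuous function $(\x,\theta)\mapsto\|h(\theta)-h(\x,\gamma)\|$ has no zero on $U\times K$. It is therefore at least some $\eta>0$ there.

Suppose $\tilde\s\in U$. Then $\tilde\pi=\pi$, and $\hat\pi\ne\tilde\pi$ implies $\theta^*\in K$, so that $\|h(\theta^*)-h(\tilde\theta)\|\ge\eta$. By Lemma~\ref{lem:fit} and Markov's inequality, this has conditional probability at most $4d/(k\eta^2)$. Therefore
\[
\delta_1\le P(\tilde\s\notin U)+\frac{4d}{k\eta^2},\qquad \delta_2\le P(\tilde\s\notin U).
\]
Markov's inequality also gives $P(\tilde\s\notin U)\le\E\|\tilde{\boldsymbol\epsilon}\|^2/\rho^2=n\tilde\sigma^2/\rho^2$. \qed

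\paragraph{Remark.}
One may instead regard $\tilde\s$ as fixed, with distinct entries and with the conditions of Assumption~\ref{ass:id} holding at $\x=\tilde\s$. The same argument, with $U=\{\tilde\s\}$ and $\tilde\pi$ in place of $\pi$, gives $P(\hat\pi\ne\tilde\pi\mid\tilde\s)=O(1/k)$ with no condition on $\tilde\sigma$.

\section{The Gaussian Tail Sums}\label{app:gauss}

The following is the union bound of~\cite{xie}, restricted to neighboring items.

\begin{lemma}
Let $Y$ be a Gaussian vector whose mean satisfies $\mu_1<\dots<\mu_n$. Put $\Delta_i=\mu_{i+1}-\mu_i$ and $\tau_i^2=\operatorname{Var}(Y_{i+1}-Y_i)$. Then, reading a term with $\tau_i=0$ as $0$,
\[
1-P(Y_1<\dots<Y_n)\le\sum_{i=1}^{n-1}\frac{\tau_i}{\Delta_i\sqrt{2\pi}}\exp\Bigl(-\frac{\Delta_i^2}{2\tau_i^2}\Bigr).
\]
\end{lemma}

\begin{proof}
The order fails only if $Y_{i+1}\le Y_i$ for some $i$. With $t=\Delta_i/\tau_i$ and $\varphi$ the standard normal density, that event has probability $\int_t^\infty\varphi(x)\,dx\le\int_t^\infty(x/t)\varphi(x)\,dx=\varphi(t)/t$.
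\end{proof}

After relabeling the items, the choice $Y=\tilde\s$, with $\tau_i^2=2\tilde\sigma^2$, bounds $\delta_2$. If one assumes, as~\cite{xie} does, that $\s^*\sim\mathcal N(\tilde\s,\Sigma)$ given $\tilde\s$, then $Y=\s^*$ bounds $\delta_1$ conditionally on $\tilde\s$. Each resulting sum consists of $n-1$ of the $\binom n2$ terms in the corresponding bound of~\cite{xie}, and so implies that bound.

\section{The Efficiency and Robustness Statements}\label{app:other}

Nothing in this appendix is needed for Theorem~\ref{thm:main}. Throughout, $F$ is logistic and all questions are asked equally often.

\subsection{Heterogeneous Efficiency}
The first theorem of~\cite{xie} asserts that $S^+\preceq A^+BA^+$. Here $S=I_{ss}-I_{s\gamma}I_{\gamma\gamma}^{-1}I_{\gamma s}$ is the Schur complement of the Fisher information per comparison. The matrices $A$ and $B$ are the negative expected Hessian and the second moment of the gradient of the homogeneous log-likelihood (all precisions equal to $1$), evaluated at its population maximizer $\y$.

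Take $n=3$ and $m=2$, with Stage-1 scores $\x=(-1,0,1)/\varepsilon$ and precisions $\gamma=(\varepsilon,2-\varepsilon)$, where $0<\varepsilon<1$. The scores sum to $0$ and the precisions average $1$. We have
\[
w^\top Sw=\min_{v\in\R^2}\frac16\sum_{u}\sum_{i<j}F'\bigl(\gamma_u(x_i-x_j)\bigr)\bigl[\gamma_u(w_i-w_j)+v_u(x_i-x_j)\bigr]^2 .
\]
This is positive for $w\notin\operatorname{span}(\mathbf 1,\x)$, so $S\ne0$. Taking $v=0$ shows that $S\to0$ as $\varepsilon\to0$, because $\gamma_1\to0$ and the second annotator's values of $F'$ tend to $0$. Hence the largest eigenvalue of $S^+$ tends to infinity.

On the other side, the probability $\bar p_{ij}$ that $i$ beats $j$, averaged over the annotators, is at least $F(-2)/2$. The vector $\y$ maximizes $\frac13\sum_{i\ne j}\bar p_{ij}\log F(y_i-y_j)$. Every term is negative and the maximum is at least $-\log2$, so the differences $y_i-y_j$ are bounded uniformly in $\varepsilon$. Thus the matrix
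\[
A=\frac13\sum_{i<j}F'(y_i-y_j)(e_i-e_j)(e_i-e_j)^\top
\]
is uniformly positive definite on $\mathbf 1^\perp$. Each gradient has squared norm at most $2$, so $B\preceq2I$. Therefore $A^+BA^+$ stays bounded, and the asserted inequality fails for small $\varepsilon$. The argument in~\cite{xie} applies the Cram\'er--Rao bound for $\x$ to an estimator that converges to a different vector.

\subsection{Robustness}
The second theorem of~\cite{xie} asserts that
\[
\E\|\hat\s-\tilde\s\|^2\le\E[n\operatorname{Var}(\tilde\s)]\;\E[\operatorname{Inv}(\hat\pi,\tilde\pi)]+\frac{2\tilde\sigma^2(\ln n+O(1))}{n}+\frac{2\|\boldsymbol\nu\|^2}{n},
\]
where $\operatorname{Var}$ is the variance of the entries and $\operatorname{Inv}$ counts inversions.

Take $\tilde\sigma>0$, $\boldsymbol\nu=0$ and $\s=\Delta\cdot(1,\dots,n)$. Let $k\to\infty$, with compact sets $\Theta$ increasing to the whole parameter space. By~\eqref{eq:explicit} and bounded convergence, $\delta_1\to0$. Since $\E[\operatorname{Inv}(\hat\pi,\tilde\pi)]\le\binom n2\delta_1$, the first term on the right tends to $0$.

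When $\hat\pi=\pi$ we have $\hat\s=\s$. So the lower limit of the left side is at least $\E[\|\tilde{\boldsymbol\epsilon}\|^2\mathbf 1\{\tilde\pi=\pi\}]$, which tends to $n\tilde\sigma^2$ as $\Delta\to\infty$. The assertion would thus give $n\le2(\ln n+O(1))/n$. This is false for large $n$, and remains false if the loss is divided by $n$. The argument in~\cite{xie} bounds the statistical dimension of a tangent cone by that of the isotonic cone, but at an interior point the tangent cone is all of $\R^n$.

\end{document}
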